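# Optimal Rates for the Bayesian Adaptive Reconstruction of Profile Optima and Optimizers under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $a$ decision parameters and $b$ nuisance variables on a cube is drawn from a known Matérn prior of smoothness $\nu>0$ and evaluated without noise. We study how accurately its profile optimum and profile optimizer can be reconstructed from $n$ evaluations on average, up to logarithmic factors. For the profile optimum, the best rate is $n^{-\nu/(a+b)}$ with static designs and $n^{-\nu/a}$ with adaptive ones, so adaptivity removes the nuisance dimension from the exponent. For the profile optimizer, we find the optimal rate in $L^1$ for every $\nu$, and in every $L^p$, $p<\infty$, for $\nu\le2$. We then prove that the profile expected improvement algorithm, stopped when its criterion is small, is rate optimal in $L^1$ for the profile optimum, and also for the profile optimizer when $1\le\nu\le2$. Its root mean square risk for the profile optimum has only half the optimal exponent along a sequence of tolerances. Squaring the improvement removes this loss.

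**Key words.** Gaussian process regression, profile expected improvement, average-case complexity, active learning, contextual optimization

**AMS subject classifications.** 62L05, 60G15, 65Y20, 90C56

## 1. Introduction.

Expensive simulators are often studied through their best or worst response with respect to some of their inputs. For a function $f$ on $\mathcal X=A\times V$, the objects of interest are then the *profile optimum* and the *profile optimizer*,

$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v),\qquad v_f^\star(\alpha)\in\operatorname*{arg\,max}_{v\in V}f(\alpha,v).$$

Ginsbourger, Baccou, Chevalier, Perales, Garland, and Monerie [9] proposed to reconstruct them under a Gaussian prior, choosing evaluations by the *profile expected improvement* (PEI). They proved that the resulting design is dense when the kernel has the no-empty-ball property and $f$ lies in its reproducing kernel Hilbert space (RKHS). A sequence of refining grids is dense too, so this does not explain the gains that they observed. Their work raises three questions.

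- How much can adaptivity gain, and what is the price of the nuisance dimension?
- Does PEI achieve that gain?
- PEI learned $v_f^\star$ well in their experiments, although it targets $f^\star$. Is this a general fact, and what is the best rate for $v_f^\star$?

We address these questions when $f$ is drawn from a known Matérn prior of smoothness $\nu$, evaluations are exact, and $A,V$ are cubes of dimensions $a,b$. Table 1 summarizes the answers.

**Table 1.** *Exponents $\gamma$ of the $L^1$ Bayes risk $n^{-\gamma}$, where $n$ is the expected number of evaluations. Each entry is both an upper and a lower bound, up to powers of $\log n$ that may depend on $a$, $b$, and $\nu$.*

| Target | Design | Exponent |
|---|---|---|
| $f^\star$ | best static | $\nu/(a+b)$ |
| $f^\star$ | best adaptive, and PEI | $\nu/a$ |
| $v_f^\star$ | best adaptive, $\nu\le a/(a+1)$ | $\nu/(a-\nu)$ |
| $v_f^\star$ | best adaptive, $a/(a+1)\le\nu\le2$ | $1/a$ |
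| $v_f^\star$ | best adaptive, $\nu\ge2$ | $(\nu-1)/a$ |
| $v_f^\star$ | PEI, $1\le\nu\le2$ | $1/a$ |

Profile reconstruction has been developed further in [1, 11] and, as multi-task or offline contextual optimization, in [6, 12, 14]. The closest guarantees that we know are those of Li et al. [12]. They allow noise, but involve the information gain of the kernel on all of $A\times V$, and hence the full dimension.

More is known for a single global maximum. The worst-case rate on an RKHS ball depends on the full dimension [4], and the average-case problem is discussed in [21]. Convergence faster than any polynomial is possible for Brownian motion [5, 10] and for smooth fields with a quadratic peak [8]. Recent localization arguments for Matérn priors assume $\nu>2$ [19]. A profile involves a continuum of maximization problems, some of them nearly tied or degenerate, and we allow every $\nu>0$.

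Several ideas below are borrowed. Counting near-optimal cells and discarding the others comes from optimistic optimization [8, 10, 13]. Our determinant bound is a local version of the argument of [18]. Powers of the improvement were introduced in [17], and the cost model is that of average-case analysis [15].

Section 2 sets up the model and studies near-optimal points. Section 3 establishes the optimal rates, section 4 analyzes PEI, and section 5 lists what remains open.

## 2. Bayesian reconstruction under a Matérn prior.

### 2.1. Problem setup: Strategies, costs, and risks.

Let $A=[0,1]^a$ and $V=[0,1]^b$, with $a,b\ge1$ and $d=a+b$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The objective is the restriction to $\mathcal X$ of a continuous centered stationary Gaussian field $Z$ on $\mathbb R^d$. Its covariance $k$ has spectral density proportional to

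$$(1+|\Gamma\xi|_2^2)^{-\nu-d/2},$$

where $\Gamma$ is invertible. The RKHS $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Set

$$\theta=\min(\nu,1),\qquad\mu=\min(\nu,2),\qquad\kappa=\max(1,\nu-1).$$

A *strategy* chooses points $x_i=(\alpha_i,v_i)\in\mathcal X$. The point $x_{n+1}$ is measurable with respect to the $\sigma$-field $\mathcal F_n$ generated by an independent seed and $Z(x_1),\dots,Z(x_n)$. At a stopping time $\tau$, the strategy returns measurable estimates $\hat f$ of $Z^\star$ and $\hat v:A\to V$ of $v^\star=v_Z^\star$. Its *cost* is $\mathbb E\tau$, and its *risks* are

$$R_p(\hat f)=\big(\mathbb E\|\hat f-Z^\star\|_{L^p(A)}^p\big)^{1/p},\qquad R_p(\hat v)=\big(\mathbb E\|\hat v-v^\star\|_{L^p(A)}^p\big)^{1/p},$$

with $R_\infty(\hat f)=\mathbb E\|\hat f-Z^\star\|_\infty$. Let $e_p^f(n)$ and $e_p^v(n)$ be the infima of these risks over strategies of cost at most $n$. Let $e_p^{\rm stat}(n)$ be the infimum of $R_p(\hat f)$ over $n$-point designs independent of $Z$.

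We write $\mathbb P_n,\mathbb E_n$ for conditioning on $\mathcal F_n$, and $m_n,\sigma_n$ for the kriging mean and standard deviation. Here $n$ may be a finite stopping time.

Each argument has a small parameter $\varepsilon$, equal to $1/n$ in statements about a budget $n$. Put

$$\lambda=\log(1/\varepsilon),\qquad\Lambda=\lambda^5.$$

Constants $c,C>0$ depend only on the prior, the dimensions, and fixed parameters such as $p$. We write $x\lesssim y$ if $x\le\lambda^Cy$ for small $\varepsilon$, and $x\approx y$ if also $y\lesssim x$. When $\lesssim$ occurs in a hypothesis, the exponents in the conclusion may depend on its exponent. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$.

An *$h$-cube* is a closed dyadic cube of side $h$. A *slice* is a set $\{\alpha\}\times V$, and a *column* is a set $I\times V$ with $I$ an $h$-cube of $A$. A *$t$-maximizer* on a set is a point whose value is within $t$ of the maximum on that set.

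### 2.2. Gaussian tools.

We use four standard facts; see [3] for Gaussian measures and [2] for conditioning on sequential designs.

**(F1)** A *bump of scale $h$* is a function $\psi((\cdot-x)/h)$, where $h\le C$ and $\psi$ ranges over a bounded subset of $C_c^\infty(\mathbb R^d)$. Bumps of scale $h$ whose supports have bounded overlap satisfy
$$\Big\|\sum c_i\psi_i\Big\|_{\mathcal H}^2\le Ch^{-2\nu}\sum c_i^2.$$
This follows by interpolation between $L^2$ and a Sobolev space of integer order.

**(F2)** Suppose that finitely many $g_i$ satisfy $\|\sum c_ig_i\|_{\mathcal H}^2\le\sum c_i^2$ for all $(c_i)$. Then $k-\sum g_i\otimes g_i$ is a covariance. We may therefore write $Z=Y+\sum\xi_ig_i$, where the Gaussian field $Y$ and the standard normal variables $\xi_i$ are independent.

**(F3)** Under $\mathbb P_n$, the field $W=Z-m_n$ is centered Gaussian, with covariance dominated by $k$. Its Cameron–Martin space is $\{g\in\mathcal H:g(x_i)=0,\ i\le n\}$. A continuous linear functional $l$ thus has posterior standard deviation at least $|l(g)|/\|g\|_{\mathcal H}$ for each such $g$. In particular, $\sigma_n\ge ch^\nu$ at distance at least $h$ from the design.

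**(F4)** If $X$ is Gaussian and $g$ has Cameron–Martin norm at most $3/\lambda$, then for every measurable $E$,
$$\mathbb P(X+g\in E)\le e^3\,\mathbb P(X\in E)+e^{-\lambda^2/3}.$$
Indeed, the likelihood ratio is $\exp(\|g\|\xi-\|g\|^2/2)$ with $\xi$ standard normal. It is at most $e^3$ unless $\xi>\lambda$, and $\xi$ has mean $\|g\|$ under the shifted law.

Let $\ell=\lceil\nu\rceil$. Let $\Pi_h$ denote tensor-product polynomial interpolation on each $h$-cube, at its $d_0=(\ell+1)^d$ equispaced nodes, vertices included. The interpolant is continuous on $\mathcal X$.

Let $\mathcal R$ be the symmetric convex set of continuous functions $f$ satisfying the following for all $e^{-\lambda^2}\le h\le r\le1$, with $h$ dyadic where $\Pi_h$ appears.

- **(R1)** $|f(x)-f(y)|\le\Lambda h^\theta$ if $|x-y|\le h$.
- **(R2)** $\|f-\Pi_hf\|_\infty\le\Lambda h^\nu$.
- **(R3)** $|f(\alpha,v)-f(\alpha,w)-f(\alpha',v)+f(\alpha',w)|\le\Lambda h^\theta r^{\mu-\theta}$ if $|\alpha-\alpha'|\le h$ and $|v-w|\le r$.
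- **(R4)** When $\nu>1$: $f$ is $C^1$, $|\nabla f(x)-\nabla f(y)|\le\Lambda h^{\mu-1}$ if $|x-y|\le h$, and $f-\Pi_hf$ is $\Lambda h^{\nu-1}$-Lipschitz.

**Lemma 2.1.** *The probability $\mathbb P(Z\notin\mathcal R)$ is negligible. So is $\mathbb P_n(\mathcal W_n^c)$, uniformly in the data, where*
$$\mathcal W_n=\{W\in\mathcal R\text{ and }|W|\le\Lambda\max(\sigma_n,\varepsilon)\text{ on }\mathcal X\}.$$
*Moreover, (R1) and (R2) hold pointwise in root mean square, both for $Z$ and for $W$ under $\mathbb P_n$.*

*Proof.* Write $Z=\sum_{j\ge0}Z_j$, where $Z_0$ has spectrum in $|\xi|\le1$ and $Z_j$ in $2^{j-1}<|\xi|\le2^j$. Derivatives of order $i$ of $Z_j$ have standard deviation at most $C2^{j(i-\nu)}$. Dudley's bound gives $\mathbb E\|D^iZ_j\|_\infty\le C\sqrt{j+1}\,2^{j(i-\nu)}$. By Gaussian concentration, outside an event of probability $Ce^{-c\lambda^2}$,
$$\|D^iZ_j\|_\infty\le(\lambda+j)2^{j(i-\nu)}\qquad(j\ge0,\ i\le\ell+1).$$
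Put $u_h=\min(1,2^jh)$. For $f=Z_j$, the five quantities in (R1)–(R4) are then at most $C(\lambda+j)2^{-j\nu}$ times, respectively,
$$u_h,\qquad u_h^{\ell+1},\qquad u_hu_r,\qquad2^ju_h,\qquad2^ju_h^\ell.$$
Summing over $j$ gives the required bounds with $C\lambda^4$ in place of $\Lambda$. The same computation applies in root mean square.

By (F3) and Anderson's inequality, these statements pass to $W$. Finally, take a grid of mesh $h\approx\varepsilon^{1/\theta}$ with $\Lambda h^\theta\le\varepsilon$. Outside a negligible event, $|W|\le\lambda\sigma_n$ on the grid. Both forms of (R1) then give $|W|\le\lambda(\sigma_n+\varepsilon)+\varepsilon$ everywhere. ∎

### 2.3. The geometry of near-optimal points.

Fix $K$ so large that all cubes used in sections 3 and 4 have side at least $\varepsilon^K$. In this subsection, $h\in[\varepsilon^K,1]$ is dyadic. We first show that all slices simultaneously have few near-optimal cubes.

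**Lemma 2.2.** *There is an event $\mathcal G\subset\{Z\in\mathcal R\}$, with negligible complement, on which the following holds. If $S$ is $\mathcal X$ or any slice, and $t\lesssim h^\nu$, then the $t$-maximizers of $Z$ on $S$ meet $\lesssim1$ of the $h$-cubes.*

*Proof.* First fix $S$ and $h$. Divide the $h$-cubes meeting $S$ into $2^d$ classes by the parities of their indices. Within one class, choose disjointly supported bumps $\psi_Q$ with $\psi_Q=1$ on $Q$. By (F1) and (F2), $Z=Y+c_0h^\nu\sum\xi_Q\psi_Q$. Given $Y$, the variables
$$X_Q=(c_0h^\nu)^{-1}\max_{Q\cap S}Z$$
are independent and normal with variance one.

Suppose that the class has more than $\lambda^2$ cubes. Choose $u$ with $\sum_Q\mathbb P(X_Q>u\mid Y)=\lambda^2$. Then $\mathbb P(\max X_Q\le u\mid Y)\le e^{-\lambda^2}$, and (F4) gives
$$\sum_Q\mathbb P(X_Q>u-1/\lambda\mid Y)\le21\lambda^2.$$
By Chernoff's bound, at most $40\lambda^2$ of the $X_Q$ exceed $u-1/\lambda$, except with probability $e^{-\lambda^2}$. Hence the $(c_0h^\nu/\lambda)$-maximizers on $S$ meet at most $C\lambda^2$ cubes, except with probability $Ce^{-\lambda^2}$.

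Take a union bound over $h$, over $S=\mathcal X$, and over the slices above a grid of $\varepsilon^{-C}$ points of $A$. By (R1), a fine enough such grid extends the conclusion to all slices, at level $c_0h^\nu/(2\lambda)$. This defines $\mathcal G$.

For general $t\lesssim h^\nu$, use a dyadic $h'\approx h$ with $h'\ge h$ and $c_0h'^\nu/(2\lambda)\ge t$, and subdivide. If this requires $h'>1$, the total number of $h$-cubes is already $\lesssim1$. ∎

Next we bound the probability of a near tie. Let $D(\alpha,t)$ be the diameter of the set of $t$-maximizers of $Z(\alpha,\cdot)$ on $V$.

**Lemma 2.3.** *For all $\alpha\in A$, $t>0$, and $0<r\le1$,*
$$\mathbb P(D(\alpha,t)\ge r)\le Ct\,r^{-\mu}\sqrt{\log(2/r)}.$$
*In particular, $v^\star(\alpha)$ is almost surely unique for each $\alpha$.*

*Proof.* Write $Z=Y+X$ with $X$ and $Y$ independent. If $\nu<2$, let $X$ be the part of $Z$ with frequencies $|\xi|\ge1/r$. If $\nu\ge2$, let $X=Z$. Work on the slice at $\alpha$. The shell estimates in Lemma 2.1 give
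$$B:=\mathbb E\|X\|_\infty\le Cr^\mu\sqrt{\log(2/r)}.$$

When $|v-w|\ge r/2$, the increment $X(v)-X(w)$ has standard deviation at least $\omega=cr^\mu$. For $\nu\ge2$, this follows by integrating the spectral density near zero. For $\nu<2$, it follows by scaling, because
$$y\longmapsto\int_{|\xi|\ge1}(1-\cos\xi\cdot y)\,|\xi|^{-2\nu-d}\,d\xi$$
is continuous and positive on $|y|\ge1/2$ and has a positive limit at infinity.

Let $X'$ be an independent copy of $X$, and put $\eta=t/\omega$. Since $Z+\eta X'$ has the law of $Y+\sqrt{1+\eta^2}\,X$,
$$\mathbb E\max(Z+\eta X')-\mathbb E\max Z\le\eta^2B/2.$$
Given $Z$, select a maximizer $v$. The conditional mean of $\max(Z+\eta X')$ is always at least $Z(v)$. If $D(\alpha,t)\ge r$, select also a $t$-maximizer $w$ with $|w-v|\ge r/2$. Then
$$\max(Z+\eta X')\ge Z(v)+\eta X'(v)+\big(\eta(X'(w)-X'(v))-t\big)^+,$$
and the conditional mean of the right side is at least $Z(v)+ct$. Therefore $ct\,\mathbb P(D(\alpha,t)\ge r)\le t^2B/(2\omega^2)$. ∎

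When $\nu>1$, the optimizer may sweep through many cubes as $\alpha$ crosses a single $h$-cube. Columns therefore need their own estimate.

**Lemma 2.4.** *Fix a column of side $h$ and $t\lesssim h^\nu$. Let $N$ be the number of its $h$-cubes containing a point with $Z^\star(\alpha)-Z(\alpha,v)\le t$, and let $D$ be the diameter of their union. Then $\mathbb EN\lesssim1$. If $\nu\le2$, then also*
$$\mathbb E[N;\,D\ge r]\lesssim(h/r)^\theta\qquad(h\le r\le1).$$

*Proof.* Fix $\alpha_0$ in the base of the column and put $z=Z(\alpha_0,\cdot)$. For a suitable power $B$ of $\lambda$, call $v\in V$ a *candidate* if
$$z(w)-z(v)\le Bh^\theta\max(h,|w-v|)^{\mu-\theta}\quad\text{for all }w\in V.\tag{2.1}$$
If $Z\in\mathcal R$, then (R3) shows that each point in the statement has a candidate as its $v$-coordinate. It thus suffices to prove both bounds with $N$ the number of $h$-cubes $J\subset V$ containing a candidate, and $D$ the diameter of the set of candidates.

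For dyadic $s\in[h,1]$, let $J_s$ be the $s$-cube containing $J$, and let $x_J$ be the center of $\{\alpha_0\}\times J$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Define
$$g(x)=-\lambda^{-3}\big(h^2+|x-x_J|_2^2\big)^{\mu/2}\chi\big((x-x_J)/s\big).$$

If $\nu\le2$, a dyadic partition of unity writes $\lambda^3g$ as a sum of $O(\lambda)$ terms. Each is $u^\nu$ times a bump of some scale $u\in[h,Cs]$, so $\|g\|_{\mathcal H}\le C\lambda^{-2}$. If $\nu>2$, we use only $s=1$. Then $\lambda^3g$ is a bump of scale one, and the same bound holds. In both cases (F4) applies to $g$.

Restrict $g$ to the slice. Suppose that $v\in J$ is a candidate, and let $H$ be a large power of $\lambda$. For $w\in J_s$ with $|w-v|\ge Hh$,
$$g(v)-g(w)\ge c\lambda^{-3}|w-v|^\mu>z(w)-z(v).$$
Hence $z+g$ belongs to the set $E_J$ of functions whose maximizers on $J_s$ all lie within $Hh$ of $J$. Within a given $s$-cube, a function belongs to at most $CH^b$ of the sets $E_J$. Taking $s=1$ and summing (F4) over $J$ proves $\mathbb EN\lesssim1$.

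Now let $\nu\le2$, and suppose in addition that $8s\le D<16s$. The maximizer of $z$ is a candidate. So by (2.1) all candidates are $t'$-maximizers, where
$$t'=Bh^\theta(16s)^{\nu-\theta}\lesssim s^\nu.$$
Some candidate $w$ satisfies $|w-v|\ge4s$. Since $g\le0$, $g(w)=0$, and $|g(v)|\le t'$, both $v$ and $w$ are $2t'$-maximizers of $z+g$ on $V$.

Thus $z+g$ lies in the subset $E_J'\subset E_J$ of functions whose $2t'$-maximizers on $V$ meet $J_s$ and have diameter at least $s$. On $\mathcal G$, only $\lesssim1$ of the $s$-cubes meet the $2t'$-maximizers of $z$. Consequently, on $\mathcal G$,
$$\sum_J\mathbf 1\{z\in E_J'\}\lesssim\mathbf 1\{D(\alpha_0,2t')\ge s\}.$$
By (F4) and Lemma 2.3,
$$\mathbb E[N;\,8s\le D<16s]\lesssim t's^{-\nu}\lesssim(h/s)^\theta.$$
For $r\ge16h$, sum over dyadic $s>r/16$. For smaller $r$, use $\mathbb EN\lesssim1$. ∎

## 3. Optimal rates in the static and adaptive frameworks.

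### 3.1. The profile optimum: What adaptivity gains.

**Theorem 3.1.** *In the setting of section 2.1, for every $\nu>0$ and $1\le p\le\infty$,*
$$e_p^f(n)\approx n^{-\nu/a},\qquad e_p^{\rm stat}(n)\approx n^{-\nu/(a+b)}.$$

For a curve of profile optima ($a=1$), the adaptive exponent is therefore $\nu$, however many nuisance variables there are.

*Proof. Upper bounds.* For static designs, use $(\Pi_hZ)^\star$ with $h$ of order $n^{-1/d}$, and apply (R2). Here and below, the error is always at most $C\|Z\|_\infty$, so the event $Z\notin\mathcal R$ contributes negligibly.

For adaptive designs, use the following *elimination scheme*. At level $h=1$, the cube $\mathcal X$ is active. At level $h$, proceed as follows in each column $I\times V$.

1. Evaluate $Z$ at the interpolation nodes of the active cubes.
2. For $\alpha\in I$, maximize $\Pi_hZ(\alpha,\cdot)$ over these cubes. Call the value $\hat f(\alpha)$ and a maximizer $\hat v(\alpha)$.
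3. Keep the active cubes containing a point with $\Pi_hZ(\alpha,v)\ge\hat f(\alpha)-2\Lambda h^\nu$. Their children are active at level $h/2$.

Suppose that $Z\in\mathcal R$. By (R2) and induction, every cube containing a profile maximizer is active and kept. It follows that $\|\hat f-Z^\star\|_\infty\le\Lambda h^\nu$ and that $\hat v(\alpha)$ is a $2\Lambda h^\nu$-maximizer. Also, each kept cube contains a point with $Z^\star(\alpha)-Z(\alpha,v)\le4\Lambda h^\nu$.

The scheme never uses more than $Ch^{-d}$ evaluations up to level $h$. By Lemma 2.4, its cost is therefore $\lesssim h^{-a}$. This proves the adaptive upper bound.

*Lower bounds.* We use Nazarov's inequality [7, Theorem 1]. If a Gaussian vector has $N$ coordinates, each with standard deviation at least $s$, then its maximum lies in a given interval of length $t$ with probability at most $(t/s)(\sqrt{2\log N}+2)$.

Let $h=cn^{-1/a}$ in the adaptive case and $h=cn^{-1/d}$ in the static case. Put $t=h^\nu/\lambda$ and fix $\alpha$. Let $U$ be the set of points of the slice at distance at least $h$ from the design. By (F3), $\sigma_\tau\ge ch^\nu$ on $U$.

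By (R1), a net of $n^C$ points of $U$, determined by the data, reproduces $\max_UZ$ within $t$ when $Z\in\mathcal R$. Nazarov's inequality under $\mathbb P_\tau$ gives
$$\mathbb P\big(|\hat f(\alpha)-Z^\star(\alpha)|\le t,\ (\alpha,v^\star(\alpha))\in U\big)\le C\lambda^{-1/2}.$$
It remains to bound $\int_A\mathbb P((\alpha,v^\star(\alpha))\in U)\,d\alpha$ below by a positive constant. This yields $R_p\ge R_1\ge ct$.

Call $\alpha$ *free* if $|\alpha-\alpha_i|>h$ for all $i\le\tau$. For free $\alpha$, the set $U$ is the whole slice. Moreover,
$$\int_A\mathbb P(\alpha\text{ is not free})\,d\alpha\le(2h)^an,\tag{3.1}$$
which settles the adaptive case.

For the static case, let $V_0=[1/4,3/4]^b$. The number $p_0=\mathbb P(v^\star(\alpha)\in V_0)$ does not depend on $\alpha$. It is positive because smooth functions belong to the support of $Z$.

The points $v\in\mathbb R^b$ that strictly maximize $Z(\alpha,\cdot)$ on $v+[-1/4,1/4]^b$ form a stationary, $1/4$-separated point process. Its intensity is finite, so
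$$\mathbb P(v^\star(\alpha)\in B)\le C\operatorname{vol}(B)\qquad(B\subset V_0).$$
Compare [16] for one-dimensional bounds of this kind. Since the design is independent of $Z$, the required integral is at least $p_0-Cnh^d\ge p_0/2$. ∎

### 3.2. The profile optimizer: Resolution and near ties.

Two effects limit the reconstruction of $v^\star$. The position of a peak is uncertain between evaluated slices. In addition, two distant peaks may have nearly the same height.

**Theorem 3.2.** *In the setting of section 2.1, let $1\le p<\infty$ and*
$$\gamma_p=\min\left\{\frac{\max(1,\nu-1)}{a},\ \frac{\nu}{p\,(a-\min(\nu,1))}\right\},$$
*with $\nu/0=\infty$. Then $e_p^v(n)\gtrsim n^{-\gamma_p}$. If $p=1$ or $\nu\le2$, then $e_p^v(n)\approx n^{-\gamma_p}$.*

*Proof of the upper bound.* We obtain risk $\lesssim\varepsilon$ at cost $\lesssim\varepsilon^{-1/\gamma_p}$ with the elimination scheme. Fix $\alpha$ and write $X=|\hat v(\alpha)-v^\star(\alpha)|$. We may again disregard the event $Z\notin\mathcal R$.

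*Case $\nu>2$, $p=1$.* Stop at a level with $h^{\nu-1}\approx\varepsilon$. Since $\Pi_hZ(\alpha,\hat v)\ge\Pi_hZ(\alpha,v^\star)$, (R4) shows that $\hat v$ is a $\Lambda h^{\nu-1}X$-maximizer. Lemma 2.3 gives
$$\mathbb P(r\le X<2r)\lesssim h^{\nu-1}/r\qquad(r\ge\varepsilon).$$
Summing over dyadic $r$ gives $\mathbb EX\lesssim\varepsilon$. The cost is $\lesssim\varepsilon^{-a/(\nu-1)}$.

*Case $p\le\nu\le2$.* Stop at $h\approx\varepsilon$. Then $X\le D(\alpha,2\Lambda h^\nu)$, and integrating Lemma 2.3 gives $\mathbb EX^p\lesssim\varepsilon^p$. The cost is $\lesssim\varepsilon^{-a}$.

*Case $\nu\le2$, $p>\nu$.* For $h\le\varepsilon$, define $r(h)\ge\varepsilon$ by
$$h^\nu r(h)^{p-\nu}=\varepsilon^p.$$
At such a level, *close* a column if the union of its kept cubes has diameter at most $r(h)$. Its estimates are then final, and it is not refined. All columns close once $h\le\varepsilon^{p/\nu}$, since then $r(h)\ge1$.

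If the column of $\alpha$ closes at level $h$, then $X\le\min\{r(h),D(\alpha,2\Lambda h^\nu)\}$. By Lemma 2.3, the $p$th moment of this minimum is $\lesssim h^\nu r(h)^{p-\nu}=\varepsilon^p$. There are $O(\lambda)$ levels, so the risk is $\lesssim\varepsilon$.

By Lemma 2.4, refining the columns left open at level $h$ costs $\lesssim h^{-a}(h/r(h))^\theta$. This expression is monotone in $h$. Its values at $h=\varepsilon$ and $h=\varepsilon^{p/\nu}$ are $\varepsilon^{-a}$ and $\varepsilon^{-p(a-\theta)/\nu}$, and the larger of the two is $\varepsilon^{-1/\gamma_p}$. The earlier levels cost $\lesssim\varepsilon^{-a}$. ∎

*Proof of the lower bound.* In Steps 1 and 2, take $h=cn^{-1/a}$ so small that, by (3.1),
$$\int_A\mathbb P(v^\star(\alpha)\in V_0,\ \alpha\text{ free})\,d\alpha\ge p_0/2.\tag{3.2}$$
We show that the error $X$ exceeds some $\delta\approx h^\kappa$ with probability bounded below, on average over $\alpha$. This gives $R_p\gtrsim n^{-\kappa/a}$.

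*Step 1: Resolution for $\nu>1$.* Define $\delta$ by $\Lambda\delta^{\mu-1}=h^{\nu-1}/\lambda$. Let $e$ be the first coordinate direction of $V$. If $v^\star\in V_0$ and $X\le\delta$, then $\partial_eZ(\alpha,v^\star)=0$, and (R4) gives
$$|\partial_eZ(\alpha,\hat v)|\le h^{\nu-1}/\lambda.$$
If $\alpha$ is free, this derivative has posterior standard deviation at least $ch^{\nu-1}$, by (F1) and (F3). The displayed event then has posterior probability at most $C/\lambda$. Conclude with (3.2).

*Step 2: Resolution for $\nu\le1$.* Fix $\alpha$. Let $\mathcal O$ be generated by the seed and by $Z$ on $\{|\alpha'-\alpha|>h\}$. Until the strategy enters the complementary slab, its data are $\mathcal O$-measurable. Hence the event that $\alpha$ is free belongs to $\mathcal O$, and on this event $\hat v(\alpha)$ is $\mathcal O$-measurable.

Put $r=h/\lambda^3$. For $x$ on the slice, let
$$\Delta(x)=Z(x+re)+Z(x-re)-2Z(x).$$
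A bump of scale $r$ shows that $\Delta(x)$ has conditional standard deviation at least $cr^\nu$ given $\mathcal O$.

To bound its conditional mean, let $g(y)=\operatorname{Cov}(\Delta(x),Z(y))$. Let $\chi$ be a bump equal to one within $h/2$ of $x$ and zero beyond distance $h$. The function $\chi g$ vanishes outside the slab. So the standard deviation of $\mathbb E[\Delta(x)\mid\mathcal O]$ is at most $\|(1-\chi)g\|_{\mathcal H}$.

For $\nu\le1$, the Bessel-function expansion of the Matérn kernel gives
$$|D^ik(y)|\le C_i|y|^{2\nu-i}\log(2/|y|)\qquad(i\ge2,\ 0<|y|\le1),$$
and all derivatives decay exponentially at infinity. Decompose $(1-\chi)g$ over dyadic annuli. The piece at radius $u\in[h/2,1]$ is $\lambda r^2u^{2\nu-2}$ times a bump of scale $u$. The remainder has norm at most $Cr^2$. Thus
$$\|(1-\chi)g\|_{\mathcal H}\le C\lambda r^2h^{\nu-2}\le Cr^\nu/\lambda^2.$$

Define $\delta$ by $\Lambda(2\delta)^\nu=r^\nu/\lambda$, and round $\hat v$ to a point $\tilde v$ of a fixed $\delta$-grid. Outside a negligible event, $|\mathbb E[\Delta\mid\mathcal O]|\le Cr^\nu/\lambda$ on the whole grid.

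Let $B\in\mathcal O$ be the event that $\alpha$ is free and $\hat v\in[1/8,7/8]^b$. On $B$, the inequality $X\le\delta$ and (R1) force $\Delta(\alpha,\tilde v)\le2r^\nu/\lambda$. This has conditional probability $1/2+o(1)$. Therefore
$$\mathbb P(X>\delta)\ge\tfrac12\mathbb P(B)-o(1).$$
We also have $\mathbb P(X>\delta)\ge\mathbb P(v^\star\in V_0,\ \alpha\text{ free})-\mathbb P(B)$. Adding twice the first inequality to the second and using (3.2) finishes this step.

*Step 3: Near ties.* Assume $a>\theta$. For small constants $c_1,c_2$, define $h$ and $t$ by
$$n\lambda h^{a-\theta}=c_1,\qquad t=c_2h^\nu/\lambda.$$
Denote first coordinates by $\alpha^1,v^1$. Let $V_-=\{v\in V:v^1\le1/4\}$ and $V_+=\{v\in V:v^1\ge3/4\}$. Choose a smooth $\phi(v)\in[0,1]$ equal to zero on $V_-$ and to one on $V_+$, and extend it from $\mathcal X$ to an element of $C_c^\infty(\mathbb R^d)$. By (F2), $Z=Y+c_0\xi\phi$, where $c_0$ is so small that the covariance of $Y$ dominates $k/2$.

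Let $\Omega_0$ be the event that $Y$ is within $1/4$ of
$$\alpha^1\phi(v)-100\,v^1(1-v^1).$$
The norm is that of $C^1(\mathcal X)$ if $\nu>1$, and of $C(\mathcal X)$ otherwise. This function extends to an element of the Cameron–Martin space of $Y$, so $\mathbb P(\Omega_0)>0$. Set
$$G(\alpha)=\max_{V_+}Y(\alpha,\cdot)-\max_{V_-}Y(\alpha,\cdot),\qquad F_\alpha=\Omega_0\cap\{|G(\alpha)+c_0\xi|\le t\}.$$

On $\Omega_0$ we have $|G|\le3/2$, so $\mathbb P(F_\alpha)\ge ct$. On $F_\alpha$, the slice is below $-10$ outside $V_-\cup V_+$, while its maximum on $V_-$ is at least $-1/4$. Hence both $V_-$ and $V_+$ contain $t$-maximizers.

In any cube of side $2h$, the set of $\alpha$ for which $F_\alpha$ holds has volume at most $C\lambda th^{a-\theta}$. For $\nu\le1$, this is just a bound on the volume of the cube. For $\nu>1$, it holds because on $\Omega_0$ the function $G$ increases in $\alpha^1$ at rate at least $1/2$. Taking $c_1$ small gives
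$$\int_A\mathbb P(F_\alpha,\ \alpha\text{ free})\,d\alpha\ge ct-Cn\lambda th^{a-\theta}\ge ct/2.\tag{3.3}$$

Fix a free $\alpha$ and cover $V_+$ by cubes $J\subset V_+$ of side $h$, with bounded overlap. Let $\psi_J\in[0,1]$ be a bump equal to one on $\{\alpha\}\times J$ and supported within $h$ of that set. The shift $2t\psi_J$ vanishes on the design, and has norm at most $1/\lambda$ if $c_2$ is small. If $J$ contains a $t$-maximizer, this shift moves every maximizer to within $h$ of $J$.

Apply (F4) under $\mathbb P_\tau$ and sum over $J$. Doing the same for $V_-$, we get for both signs
$$\mathbb P_\tau(F_\alpha)\le C\,\mathbb P_\tau\big(\operatorname{dist}(v^\star,V_\pm)\le h\big)+\text{negligible}.$$
The estimate $\hat v$ is at distance at least $1/4$ from one of $V_\pm$. So $\mathbb P_\tau(X\ge1/8)\ge c\,\mathbb P_\tau(F_\alpha)$, up to a negligible term. By (3.3), $R_p^p\ge ct\gtrsim n^{-\nu/(a-\theta)}$. ∎

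## 4. Convergence rates of PEI with fixed mean and covariance.

### 4.1. The criterion and its optimality.

Following [9], put
$$M_n=\max_{i\le n}Z(x_i),\qquad T_n(\alpha)=\min\{m_n^\star(\alpha),M_n\}.$$
For fixed $q\ge1$, define
$$\rho_n(\alpha,v)=\Big(\mathbb E_n\big[\big((Z(\alpha,v)-T_n(\alpha))^+\big)^q\big]\Big)^{1/q}.$$
Start from any $x_1$, and let $x_{n+1}$ be any measurably chosen maximizer of the continuous function $\rho_n$. For $q=1$, this is exactly the PEI algorithm [9, (3.7)]. Let
$$\tau_\varepsilon=\min\{n\ge1:\max_{\mathcal X}\rho_n\le\varepsilon\}.$$

**Theorem 4.1.** *In the setting of section 2.1, let $\nu>0$, $1\le p,q<\infty$, and $\tau=\tau_\varepsilon$. Then:*

1. $\mathbb E\tau\approx\varepsilon^{-a/\nu}$.
2. $R_p(m_\tau^\star)\lesssim\varepsilon^{\min(1,q/p)}$.
3. $R_p(v_{m_\tau}^\star)\lesssim\varepsilon^{1/\max(p,\mu)}$.
4. *If the algorithm is never stopped, then almost surely $\|m_n^\star-Z^\star\|_{L^q(A)}\le n^{-\nu/a}(\log n)^C$ for all large $n$.*

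By Theorems 3.1 and 3.2, the plug-in estimate of $Z^\star$ is thus rate optimal when $p\le q$. The plug-in estimate of $v^\star$ is rate optimal when $p\le\nu\le2$, for every $q$.

The criterion controls the improvement at one point at a time. The next lemma turns this into control of a maximum, by showing that the maximizer is unlikely to lie where the posterior variance is large.

**Lemma 4.2.** *Let $S$ be a slice or $\mathcal X$, let $\hat x\in S$, and let $T\in\mathbb R$ and $\rho\ge\varepsilon$, all $\mathcal F_n$-measurable. Assume that $m_n(\hat x)\ge T$ and that $\mathbb E_n[((Z(x)-T)^+)^q]\le\rho^q$ on $S$. For $s=\rho,2\rho,4\rho,\dots$, define*
$$U_s=\{x\in S:\ s\le\max(\sigma_n(x),\rho)<2s,\ \ m_n(x)\ge T-5\Lambda s\}.$$
*Only $O(\lambda)$ of these sets are nonempty. On $\mathcal W_n$, their union contains all maximizers of $Z$ on $S$, and*
$$|Z-T|\le7\Lambda s\quad\text{on }U_s\cup\{\hat x\}.\tag{4.1}$$
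*Moreover,*
$$\mathbb P_n\big(\mathcal G\cap\mathcal W_n\cap\{U_s\text{ contains a maximizer}\}\big)\lesssim(\rho/s)^q,\tag{4.2}$$
$$\mathbb E_n\big[|\max_SZ-T|^q;\ \mathcal G\cap\mathcal W_n\big]\lesssim\rho^q.\tag{4.3}$$

*Proof.* The first claim holds because $\sigma_n\le C$. Jensen's inequality gives $m_n\le T+\rho$ on $S$. Since $m_n(\hat x)\ge T$, it also gives $\sigma_n(\hat x)\le\sqrt{2\pi}\,\rho\le3\rho$.

On $\mathcal W_n$ we therefore have
$$\max_SZ\ge Z(\hat x)\ge T-3\Lambda\rho.\tag{4.4}$$
A maximizer with $s\le\max(\sigma_n,\rho)<2s$ then has $m_n\ge T-5\Lambda s$, so it belongs to $U_s$. Inequality (4.1) follows from the same bounds. Since (4.1) and (4.2) imply (4.3), only (4.2) remains.

We may assume that $U_s$ is nonempty and $s\ge3\Lambda\lambda\rho$. Then $s\le\sigma_n<2s$ on $U_s$. Let $h$ be the largest dyadic number with $\Lambda h^\nu\le s/\lambda^3$.

On the event in (4.2), all points of $U_s$ are $14\Lambda s$-maximizers, by (4.1). By Lemma 2.2, $U_s$ then meets at most $\lambda^C$ of the $h$-cubes. But $U_s$ is determined by the data. So either the event has posterior probability zero, or this covering bound holds outright. Assume the latter.

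On each of these cubes, write $\Pi_hW(x)=u(x)\cdot\zeta$, with $\zeta$ standard normal in $\mathbb R^{d_0}$ under $\mathbb P_n$. On $U_s$ we have $|u|_2\le3s$ by Lemma 2.1, and $|m_n-T|\le5\Lambda s$. The dimension $d_0$ is fixed. Hence the data determine a set $\mathcal N\subset U_s$ of $\lesssim1$ points such that each $x\in U_s$ has some $y\in\mathcal N$ in the same cube with
$$|u(x)-u(y)|_2+|m_n(x)-m_n(y)|\le s/\lambda^3.$$

Outside a negligible event, $W\in\mathcal R$ and $|\zeta|_2\le\lambda$ for all these cubes. Then (R2) gives $|Z(x)-Z(y)|\le s/\lambda$. By (4.4), the event in (4.2) then forces $Z(y)\ge T-2s/\lambda$ for some $y\in\mathcal N$. For each $y$, (F4) in dimension one and Markov's inequality give
$$\mathbb P_n(Z(y)\ge T-2s/\lambda)\le e^3\,\mathbb P_n(Z(y)\ge T+s/\lambda)+e^{-\lambda^2/3}\lesssim(\rho/s)^q.$$
Summing over $\mathcal N$ proves (4.2). ∎

*Proof of Theorem 4.1. Step 1: The cost.* Let $\tau'$ be the first $n\ge1$ with $\mathbb P_n(\mathcal G^c)>1/10$. By Doob's inequality, $\mathbb P(\tau'<\infty)$ is negligible.

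Consider a step $n<\tau\wedge\tau'$. Write $x=x_{n+1}=(\alpha,v)$, $\rho=\rho_n(x)>\varepsilon$, and $\sigma=\sigma_n(x)$. Lemma 4.2 applies to the slice at $\alpha$, with $T=T_n(\alpha)$ and $\hat x$ a maximizer of $m_n$ there. Since $T_n\le M_n$, it also applies to $\mathcal X$, with $T=M_n$ and $\hat x$ the best evaluated point.

By (4.3) and Markov's inequality, with posterior probability at least $1/2$ the event $\mathcal G$ holds and
$$Z^\star(\alpha)\le T_n(\alpha)+\lambda^C\rho,\qquad\max_{\mathcal X}Z\le M_n+\lambda^C\rho,\qquad|Z(x)-m_n(x)|\le\lambda\sigma.\tag{4.5}$$
Call the step *regular* in that case. Then $\mathbb E(\tau\wedge\tau')$ is at most one plus twice the expected number of regular steps. We count regular steps of two kinds.

*(a) Steps with $\sigma\le\rho/(4\lambda)$.* Minkowski's inequality gives
$$\rho\le(m_n(x)-T_n(\alpha))^++C\sigma.\tag{4.6}$$
Thus $m_n(x)\ge T_n(\alpha)+3\rho/4$, which is possible only if $T_n(\alpha)=M_n$. By (4.5), $M_{n+1}\ge M_n+\rho/2$.

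At such a step, the gap $\max Z-M_n$ is at least $\varepsilon/2$, and it is multiplied by at most $1-\lambda^{-C}/2$. This gap never increases, and starts below $\Lambda$ on $\mathcal G$. So there are $\lesssim1$ such steps.

*(b) Steps with $\sigma>\rho/(4\lambda)$.* We have $m_n(x)\ge T_n(\alpha)-\lambda\sigma$, since otherwise $\rho$ would be negligible. By (4.5),
$$Z^\star(\alpha)-Z(x)\lesssim\sigma.$$
Group these steps according to $s\le\sigma<2s$, for $O(\lambda)$ dyadic values $s\gtrsim\varepsilon$. For each $s$, take the largest dyadic $h$ with $\Lambda h^\nu\le s/4$. By Lemma 2.4, the points of the group lie in a family of $h$-cubes whose expected size is $\lesssim h^{-a}\lesssim\varepsilon^{-a/\nu}$.

Each cube receives $O(\lambda)$ points of the group. Indeed, suppose that it receives $N\ge2d_0$ of them, and let $\Sigma$ be the matrix of $k$ at these points. Its determinant is the product of their successive kriging variances. Omitting the other design points only increases these, so $\det\Sigma\ge s^{2N}$.

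On the cube, $\Pi_hZ$ ranges over a space of dimension $d_0$, and $Z-\Pi_hZ$ has variance at most $s^2/16$. So the $N-d_0$ smallest eigenvalues of $\Sigma$ sum to at most $Ns^2/16$. The others are at most $CN$. The arithmetic–geometric mean inequality gives
$$s^{2N}\le(CN)^{d_0}(s^2/8)^{N-d_0},$$
whence $N\le C\lambda$. We have proved $\mathbb E(\tau\wedge\tau')\lesssim\varepsilon^{-a/\nu}$.

It remains to count the steps with $\tau'\le n<\tau$. Those with $\sigma\ge c\varepsilon$ select points that are $\varepsilon^C$-separated, by the mean square form of (R1). There are at most $\varepsilon^{-C}$ of them. At the others, (4.6) gives $m_n(x)\ge M_n+\varepsilon/2$, so $\mathbb E_n(M_{n+1}-M_n)\ge\varepsilon/2$. The expected number of remaining steps is therefore at most
$$\mathbb E\big[\varepsilon^{-C}+4\varepsilon^{-1}\|Z\|_\infty;\ \tau'<\infty\big],$$
which is negligible. Hence $\mathbb E\tau\lesssim\varepsilon^{-a/\nu}$.

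*Step 2: The profile optimum.* Fix $\alpha$. Apply Lemma 4.2 at time $\tau$, with $\rho=\varepsilon$, $T=T_\tau(\alpha)$, and $\hat x=(\alpha,v_{m_\tau}^\star(\alpha))$. Note that $0\le m_\tau^\star(\alpha)-T\le\varepsilon$.

The error is always at most $\|W\|_\infty$, whose moments are bounded. So the complement of $\mathcal G\cap\mathcal W_\tau$ contributes negligibly, and (4.3) gives
$$\mathbb E|Z^\star(\alpha)-m_\tau^\star(\alpha)|^q\lesssim\varepsilon^q.$$
This proves assertion 2 for $p\le q$. For $p>q$, use also $\|W\|_\infty\lesssim1$ on $\mathcal W_\tau$. The lower bound in Theorem 3.1 now forces $\mathbb E\tau\gtrsim\varepsilon^{-a/\nu}$, which completes assertion 1.

*Step 3: The profile optimizer.* Keep this notation, and fix $r\in[\varepsilon^{1/\mu},1]$. Let $B_s\in\mathcal F_\tau$ be the event that $U_s$ has a point at distance at least $r$ from $\hat x$.

On $B_s\cap\{\tau'>\tau\}$, with posterior probability at least $1/2$, the event $\mathcal W_\tau$ holds and $Z^\star(\alpha)\le T+\lambda^C\varepsilon$. By (4.1), this implies $D(\alpha,\lambda^Cs)\ge r$, with a larger $C$. Lemma 2.3 therefore gives $\mathbb P(B_s)\lesssim sr^{-\mu}$. Combining this with (4.2),
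$$\mathbb P\big(|v_{m_\tau}^\star(\alpha)-v^\star(\alpha)|\ge r\big)\lesssim\sum_s\frac{\varepsilon}{s}\,\mathbb P(B_s)+\text{negligible}\lesssim\varepsilon r^{-\mu}.$$
Integration against $r^{p-1}\,dr$ proves assertion 3.

*Step 4: The almost sure rate.* Let
$$U(\alpha)=|Z^\star(\alpha)-m_\tau^\star(\alpha)|+|Z(\hat x)-m_\tau^\star(\alpha)|.$$
Step 2 and the bound $\sigma_\tau(\hat x)\le3\varepsilon$ give $\mathbb E\|U\|_q\lesssim\varepsilon$. For $n\ge\tau$ we have $\mathbb E_nZ(\hat x)\le m_n^\star(\alpha)\le\mathbb E_nZ^\star(\alpha)$. Hence
$$\|m_n^\star-Z^\star\|_q\le\|U\|_q+\mathbb E_n\|U\|_q.$$
Take $\varepsilon=2^{-j}$ and apply the inequalities of Markov and Doob, each with failure probability $j^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$\tau_{2^{-j}}\le j^C2^{ja/\nu},\qquad\sup_{n\ge\tau_{2^{-j}}}\|m_n^\star-Z^\star\|_q\le j^C2^{-j}.$$
Assertion 4 follows. ∎

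### 4.2. Necessity of matching the power to the loss.

The loss of exponent in assertion 2 for $p>q$ is real, and changing the estimate cannot repair it.

**Theorem 4.3.** *In the setting of Theorem 4.1, let $p>q$ and $\eta>0$. For infinitely many $\varepsilon=2^{-j}$, every estimate $\hat f$ based on the first $\tau_\varepsilon$ evaluations satisfies $R_p(\hat f)\ge\varepsilon^{q/p+\eta}$. Consequently, for all $1\le p,q<\infty$,*
$$\liminf_{\varepsilon\to0}\frac{-\log R_p(m_{\tau_\varepsilon}^\star)}{\log\mathbb E\tau_\varepsilon}=\frac\nu a\min\Big(1,\frac qp\Big).$$

For the root mean square risk, this exponent is $\nu/(2a)$ with the original PEI and $\nu/a$ with the squared improvement.

*Proof.* We first check that the design is almost surely dense, as in [9, 20]. Suppose that a ball with rational center $y$ is never visited. Then $\inf_n\sigma_n(y)>0$, the martingale $m_n(y)$ is almost surely bounded, and $T_n\le\max Z$. So $\inf_n\rho_n(y)>0$, contradicting the finiteness of all $\tau_{2^{-j}}$.

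The path of $Z$ on $\mathcal X$ is thus determined by the whole sequence of data. Martingale convergence in $C(\mathcal X)$ gives $m_n\to Z$ uniformly. Since $M_n\to\max Z$, also $T_n\to Z^\star$ uniformly. By Doob's inequality and Hunt's dominated convergence lemma, $\mathbb E_n\|Z^\star-T_n\|_\infty\to0$ almost surely.

Choose $\delta>0$ such that the relatively open set $\{Z^\star-Z>2\delta\}$ is nonempty with positive probability. Fix a small $\beta>0$. Call $n$ an *excursion* if
$$T_n(\alpha_{n+1})-m_n(x_{n+1})\ge\delta,\qquad\mathbb E_n\|Z^\star-T_n\|_\infty\le\beta\delta/2.$$
By density, there are infinitely many excursions with positive probability.

Let $B_j$ be the event that an excursion occurs in $[\tau_{2^{-j}},\tau_{2^{-j-1}})$. These stopping times are finite, and they tend to infinity because $\max\rho_n>0$ for each $n$. So infinitely many $B_j$ occur with positive probability. By the Borel–Cantelli lemma, $\mathbb P(B_j)\ge j^{-2}$ for infinitely many $j$.

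Fix such a $j$ and put $\varepsilon=2^{-j}$. On $B_j$, let $n$ be the first excursion in the interval; otherwise let $n=\tau_{\varepsilon/2}$. This is a stopping time, $B_j\in\mathcal F_n$, and $\hat f$ is $\mathcal F_n$-measurable.

On $B_j$, write $x=x_{n+1}=(\alpha,v)$, $T=T_n(\alpha)$, and $u=(T-m_n(x))/\sigma_n(x)>0$. Then
$$(\varepsilon/2)^q<\rho_n(x)^q\le Ce^{-u^2/2}.$$
Let $\Phi$ be the standard normal distribution function. Since $\delta\le u\sigma_n(x)$,
$$\mathbb P_n\big(Z^\star(\alpha)\ge T+3\beta\delta\big)\ge1-\Phi\big((1+3\beta)u\big)\gtrsim\varepsilon^{q(1+3\beta)^2}.$$
On the other hand, Markov's inequality gives $\mathbb P_n(Z^\star(\alpha)\le T+\beta\delta)\ge1/2$.

If $Z\in\mathcal R$, then by (R1) the function $Z^\star$ differs from $Z^\star(\alpha)$ by at most $\beta\delta/2$ on a neighborhood of $\alpha$ of deterministic radius $\gtrsim1$. Take $\alpha'$ in this neighborhood. If $\hat f(\alpha')\le T+2\beta\delta$, the error at $\alpha'$ is at least $\beta\delta/2$ on the first of the two events above. Otherwise the same is true on the second.

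Integrating over $\alpha'$ and over $B_j$, and discarding the negligible event $Z\notin\mathcal R$, we obtain
$$R_p(\hat f)^p\gtrsim j^{-2}\varepsilon^{q(1+3\beta)^2}.$$
Taking $\beta$ small proves the first assertion. The second follows from it and Theorems 3.1 and 4.1. ∎

## 5. Conclusions.

Under a known Matérn prior with exact evaluations, the nuisance dimension does not enter the optimal adaptive exponent for the profile optimum. PEI attains that exponent in $L^1$ without modification. For $1\le\nu\le2$ it also attains the optimal $L^1$ exponent for the profile optimizer, which supports the empirical observation of [9]. When the loss is quadratic, the improvement should be squared. This last conclusion concerns the Bayes risk: Theorem 4.3 rests on rare large errors and gives no lower bound on typical paths.

Several questions remain open. We have not matched the lower bound of Theorem 3.2 when both $\nu>2$ and $p>1$. Nor have we determined the exact rate of PEI for the optimizer outside $p\le\nu\le2$. The logarithmic factors are not optimized, and our bounds on them grow with $b$. Finally, the analysis does not cover noise, estimated means or covariance parameters, or the separable Matérn kernels used in the experiments of [9].

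## REFERENCES

[1] D. Azzimonti, D. Ginsbourger, J. Rohmer, and D. Idier, *Profile extrema for visualizing and quantifying uncertainties on excursion regions. Application to coastal flooding*, arXiv:1710.00688, 2017.

[2] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

[3] V. I. Bogachev, *Gaussian Measures*, AMS, Providence, RI, 1998.

[4] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011), pp. 2879–2904.

[5] J. M. Calvin, M. Hefter, and A. Herzwurm, *Adaptive approximation of the minimum of Brownian motion*, J. Complexity, 39 (2017), pp. 17–37.

[6] I. Char et al., *Offline contextual Bayesian optimization*, in Advances in Neural Information Processing Systems 32, 2019.

[7] V. Chernozhukov, D. Chetverikov, and K. Kato, *Detailed proof of Nazarov's inequality*, arXiv:1711.10696, 2017.

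[8] N. de Freitas, A. Smola, and M. Zoghi, *Exponential regret bounds for Gaussian process bandits with deterministic observations*, in Proceedings of ICML, 2012.

[9] D. Ginsbourger, J. Baccou, C. Chevalier, F. Perales, N. Garland, and Y. Monerie, *Bayesian adaptive reconstruction of profile optima and optimizers*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 490–510.

[10] J.-B. Grill, M. Valko, and R. Munos, *Optimistic optimization of a Brownian*, in Advances in Neural Information Processing Systems 31, 2018.

[11] C. Kyger, J. Fernandez, J. A. Grunenwald, J. Braun, and A. S. Booth, *Profile Bayesian optimization for expensive computer experiments*, arXiv:2512.23581, 2025.

[12] X. Li, V. Mehta, J. Kirschner, I. Char, W. Neiswanger, J. Schneider, A. Krause, and I. Bogunovic, *Near-optimal policy identification in active reinforcement learning*, arXiv:2212.09510, 2022.

[13] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, in Advances in Neural Information Processing Systems 24, 2011.

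[14] M. Pearce and J. Branke, *Continuous multi-task Bayesian optimisation with correlation*, European J. Oper. Res., 270 (2018), pp. 1074–1085.

[15] K. Ritter, *Average-Case Analysis of Numerical Problems*, Lecture Notes in Math. 1733, Springer, Berlin, 2000.

[16] G. Samorodnitsky and Y. Shen, *Is the location of the supremum of a stationary process nearly uniformly distributed?*, Ann. Probab., 41 (2013), pp. 3494–3517.

[17] M. Schonlau, W. J. Welch, and D. R. Jones, *Global versus local search in constrained optimization of computer models*, in New Developments and Applications in Experimental Design, IMS, 1998, pp. 11–25.

[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: No regret and experimental design*, in Proceedings of ICML, 2010.

[19] S. Takeno and S. Iwazaki, *On regret bounds of Thompson sampling for Bayesian optimization*, arXiv:2603.09276, 2026.

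[20] E. Vazquez and J. Bect, *Convergence properties of the expected improvement algorithm with fixed mean and covariance functions*, J. Statist. Plann. Inference, 140 (2010), pp. 3088–3095.

[21] E. Vazquez and J. Bect, *Sequential search based on kriging: Convergence analysis of some algorithms*, arXiv:1111.3866, 2011.
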